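# When Determinism is Unnecessary: A Dichotomy for Causal Bounds and Observable Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

An assumption about compliance in an instrumental variable model can be imposed on a unit's counterfactual treatments or on its latent treatment probabilities. In the binary model the two versions give the same causal bounds, which suggests that counterfactual determinism is harmless. This paper determines when that is so, for every finite set of treatments and every finite family of restrictions which permit a unit to ignore the instrument. There are only two possibilities. If the treatments can be ordered so that each restriction is closed under coordinatewise minima and maxima, the two versions agree in every design. Otherwise determinism is falsifiable, its bounds are NP-hard to approximate, and there are data which satisfy all of its constraints and from which it identifies an interventional probability as one when the true value is arbitrarily close to zero. For restrictions which compare two instrument levels at a time, this happens even when the whole observable distribution is known, and a condition on triples of treatments separates the two cases. Monotonicity of two binary treatments and the exclusion assumptions of factorial experiments fall in the second case.

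**Keywords:** instrumental variables, causal bounds, determinism, stochastic monotonicity, convex polytope, asteroidal triple

## 1. Introduction

Assumptions about latent mechanisms can be stated deterministically or probabilistically. The standard illustration is the *instrumental variable* (IV) model, with an instrument $A$, a treatment $B$, an outcome $C$ and a latent confounder $U$. In the counterfactual formulation each unit has a fixed treatment for every value of $A$, and monotonicity forbids certain combinations of these treatments (Imbens and Angrist, 1994; Balke and Pearl, 1997). In the probabilistic formulation a unit has only a distribution $P(B\mid A,U)$, and monotonicity orders these distributions (Ramsahai, 2012; Small et al., 2017). Dawid (2000) objected to the first formulation because inferences may come to depend on relations between counterfactuals which can never be observed together.

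For bounds on interventions, the available results are reassuring. Dawid (2003) recovered the Balke–Pearl bounds without determinism. Ramsahai (2012) did the same for the bounds and constraints under monotonicity, and concluded that determinism is unnecessary in these models. With a binary treatment, de Paula and Tamer (2026) find that the two formulations differ only in interpretation unless units are observed repeatedly. Watson and Beckers (2026) obtain different bounds, but for probabilities of causation, which are themselves counterfactual quantities. Meanwhile deterministic restrictions are widely used with several treatments and many instrument levels (Blackwell, 2017; Heckman and Pinto, 2018; Kaido and Ponomarev, 2025). The reassurance does not extend to these models.

**Example 1** *Two binary treatments $B=(B_1,B_2)$ each have a randomized encouragement, $A_1,A_2\in\{1,2,3\}$. It is assumed that uptake of each treatment depends only on its own encouragement. A third of the units never take either treatment. The rest choose $B_1$ by a fair coin, and take $B_2=B_1$ if $A_1=A_2$ and $B_2=1-B_1$ otherwise. The assumption therefore holds for every unit's treatment probabilities. If given both treatments, the first group never recovers and the second always does. Under any other combination every unit recovers with probability $5/6$. The effect of both treatments against neither is $2/3-5/6=-1/6$.*

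*A deterministic model fits the data exactly. It has three equally frequent types, where type $i$ takes treatment $j$ just when $A_j=i$. No other types are possible. Indeed the data show $B_1=B_2$ when $A_1=A_2$, and never show both treatments otherwise, so a deterministic unit takes both in at most one of the arms $(i,i)$. Each of these arms has joint uptake $1/3$, so every unit takes both treatments in one of them and neither in the other two. The two recovery probabilities are then identified as $1$ and $5/6$, and the effect as $+1/6$.*

The main result, stated in §2, is that such failures are the only alternative to complete agreement. A family of assumptions either admits a certain ordering of the treatments, and then determinism changes nothing, or it admits designs in which determinism causes errors of the largest possible size without being falsified. The geometry behind this is described in §3 and the consequences for constraints, bounds and computation are derived in §4. Standard assumptions are classified in §5.

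Special cases of the falsifiability statement are known elsewhere. For the assumption in Example 1 it is the theorem of Bell (1964), the compliance mechanism is of the kind introduced by Popescu and Rohrlich (1994), and the hardness of such correlation problems goes back to Pitowsky (1991). For partial orders, Fill and Machida (2001) study when stochastically monotone distributions can be realized by monotone random variables. These results concern distributions which have no deterministic explanation. The main issue here is data which do have one, but the wrong one.

The ordering is known in constraint satisfaction as a min-max ordering. Gupta et al. (2007) show that it separates the tractable from the NP-hard minimum cost homomorphism problems for a single reflexive binary relation, and Hell and Rafiey (2009) characterize its existence for binary relations. Algebraic criteria for general relations are given by Takhanov (2010) for tractability and by Kolmogorov et al. (2015) for exactness of linear relaxations. The gadget operations in §3 come from that literature, and the sufficiency of the ordering is a standard quantile argument. The principal new step is Theorem 2, which extracts from any failure of the ordering a gadget strong enough to control causal bounds. Notation is collected in Appendix A.

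## 2. Restrictions on Compliance in the Instrumental Variable Model

Let $B$ take values in a finite set $\mathcal S$ and let $C$ be binary. The finitely many values of $A$ are called *arms*, and $U$ is arbitrary. Assume that $U\perp\!\!\!\perp A$ and $C\perp\!\!\!\perp A\mid(B,U)$, and that $P(U)$ and $P(C\mid B,U)$ are unchanged by intervention on $B$. Write

$$\delta^*_{b.a}=P(B=b\mid A=a,U),\qquad \eta^*_b=P(C=1\mid B=b,U).$$

Their expectations are $\delta_{b.a}=P(B=b\mid A=a)$ and the interventional probability $\eta_b=P(C=1\,\|\,B=b)$. The probabilities $\zeta_{cb.a}=P(C=c,B=b\mid A=a)$ are

$$\zeta_{1b.a}=E(\delta^*_{b.a}\eta^*_b),\qquad \zeta_{0b.a}=E\{\delta^*_{b.a}(1-\eta^*_b)\}. \tag{1}$$

The *data* consist of $\delta_{b.a}$ for every arm, and $\zeta_{cb.a}$ for those arms in which the outcome is recorded. They are *complete* if it is recorded in every arm. Data are *compatible* with a model if some member of the model generates them. The *sharp bounds* on a parameter are its extreme values over all such members.

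A *restriction* is a set $R\subseteq\mathcal S^r$, $r\ge2$, which contains every constant tuple $(b,\dots,b)$. It lists the treatments which a unit may take in $r$ arms, and it allows the unit to ignore the instrument. It is *pairwise* if $r=2$. Fix a finite family $\Gamma$ of restrictions. A *design* is a set of arms with a finite list of *clauses* $R(a_1,\dots,a_r)$, where $R\in\Gamma$ and the $a_i$ are distinct arms. A *type* is an assignment $t$ of treatments to arms such that $(t_{a_1},\dots,t_{a_r})\in R$ for every clause. Each design defines two models.

- In the *deterministic model*, each value of $U$ has a type $t$, with $\delta^*_{b.a}=1(t_a=b)$, and every $\eta^*_b$ is 0 or 1. This is the usual counterfactual model.
- In the *probabilistic model*, for each value of $U$ and each clause $R(a_1,\dots,a_r)$, the distributions $P(B\mid A=a_i,U)$ are the marginals of some distribution on $R$.

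The second condition is a finite system of linear inequalities in $\delta^*$. It is the strongest convex condition on those $r$ distributions which follows from the deterministic clause. For a pairwise clause $R(a,a')$ it says that

$$P(B\in W\mid A=a,U)\le P\{B\in R(W)\mid A=a',U\}\quad\text{for all }W\subseteq\mathcal S,$$

where $R(W)=\{b':(b,b')\in R\text{ for some }b\in W\}$ (Strassen, 1965). A partial order gives stochastic monotonicity, which for a binary treatment is the assumption of Ramsahai (2012, §8). An equivalence relation gives an exclusion assumption of the kind in Example 1.

Call $\Gamma$ *orderable* if $\mathcal S$ has a total order under which every $R\in\Gamma$ contains the coordinatewise minimum and maximum of any two of its members.

**Theorem 1** *Let $\Gamma$ be a finite family of restrictions on $\mathcal S$.*

*(a) If $\Gamma$ is orderable then, in every design, the two models generate the same set of pairs $(\zeta,\eta)$. They therefore have the same observable constraints and the same sharp bounds.*

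*(b) If $\Gamma$ is not orderable then there are distinct treatments $s$ and $x$, with causal effect $\alpha=\eta_s-\eta_x$, for which the following hold.*

1. *In some design, the probabilistic model generates a distribution $P(B\mid A)$ which the deterministic model cannot generate.*
2. *For every $n\ge3$ there are a design and a member of the probabilistic model with $\eta_s=2/n$ and $\alpha=2/n-1/2$, whose data are compatible with the deterministic model. Every member of the deterministic model which generates these data has $\eta_s=1$ and $\alpha=1/2$.*
3. *Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm decides whether given data in a given design are compatible with the deterministic model. Nor, for any fixed $\varepsilon>0$, does one compute that model's sharp lower bound on $\eta_s$ to within $1/2-\varepsilon$, even if it is given only compatible data.*

*If the restrictions are pairwise then statements 2 and 3 hold with complete data.*

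Thus the distance from the true interventional probability to the deterministic bounds, on data which do not falsify the deterministic model, has supremum either 0 or 1. The constant in statement 3 is optimal, since the answer $1/2$ always has error at most $1/2$. In contrast, the sharp bounds of the probabilistic model are always computable in polynomial time (§4.3).

## 3. Geometry of Deterministic and Probabilistic Compliance

Identify a type $t$ with the vector of indicators $1(t_a=b)$. Let $\mathcal D$ be the convex hull of the types, and let $\mathcal P\supseteq\mathcal D$ be the polytope of vectors $\delta^*$ allowed by the probabilistic model. These are the sets of distributions $P(B\mid A)$ generated by the two models.

Suppose that $\Gamma$ is orderable, and take any member of the probabilistic model. Let $V$ and $V'$ be uniform on $(0,1]$, independent of each other and of $(A,U)$, and put

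$$T_a=\min\Big\{b:\sum_{b'\le b}\delta^*_{b'.a}\ge V\Big\},\qquad C_b=1(V'\le\eta^*_b). \tag{2}$$

By Lemma 5 in Appendix B, $T$ is a type. Given $U$, the events $T_a=b$ and $C_b=1$ are independent with probabilities $\delta^*_{b.a}$ and $\eta_b^*$. The deterministic model with latent variable $(U,V,V')$ therefore has the same $\eta$ and, by (1), the same $\zeta$. This proves Theorem 1(a). Equation (2) is a threshold crossing model within each level of $U$, in the spirit of Vytlacil (2002).

Part (b) uses the faces of $\mathcal D$. A *cost* is a function of the form $\sum_a c_a(t_a)$. A *gadget* is a design together with the set of types which minimize some cost, and these types are its *members*. Gadgets can be modified in two ways.

- **Refinement.** The members which minimize a second cost form a gadget. To see this, add the second cost to a large multiple of the first. In particular an arm can be confined to a *list* of treatments, provided that some member remains.
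- **Joining.** Take the union of several gadgets which share some arms. The types whose restrictions are members of all the gadgets form a gadget, provided that there is such a type. To see this, add the costs.

The values which the members take at some designated arms, the *terminals*, are the *patterns* of the gadget. For $s\ne x$, an *$(s,x)$-conflict* is a gadget with two terminals whose patterns are exactly

$$(x,x),\qquad(s,x),\qquad(x,s).$$

It is *clean* if some member with pattern $(x,x)$ takes $s$ in no arm at all. Cleanness matters because every arm in which a unit takes $s$ reveals something about its response to $s$.

**Theorem 2** *If $\Gamma$ is not orderable then it has an $(s,x)$-conflict for some $s\neq x$. If its restrictions are also pairwise then it has a clean one.*

The proof is in Appendix D.

## 4. Consequences of Determinism Without an Ordering

Fix an $(s,x)$-conflict and members $w^0,w^1,w^2$ with patterns $(x,x),(s,x),(x,s)$. If the conflict is clean, choose $w^0$ so that it never takes $s$.

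Let $G$ be a graph on $\{1,\dots,n\}$ with at least one edge. Its *fractional chromatic number* $\chi$ is the least total weight which can be put on its nonempty independent sets so that the sets containing each vertex have weight one. Thus $2\le\chi\le n$, and $\chi=n$ for the complete graph.

Form a design from arms $0,1,\dots,n$ by attaching a copy of the conflict to each edge $ij$, $i<j$. The terminals of the copy are $i$ and $j$ and its other arms are new. Arm 0 is a control arm and occurs in no clause.

For $0\le\rho\le1/2$, define $\delta^\rho$ as follows. Arm 0 takes $x$. Each of the arms $1,\dots,n$ takes $s$ with probability $\rho$ and otherwise takes $x$. The arms of each copy have the marginals of the mixture

$$(1-2\rho)\,w^0+\rho\,w^1+\rho\,w^2. \tag{3}$$

These definitions agree at the terminals. Every clause lies within one copy, so $\delta^\rho\in\mathcal P$. The vector $\delta^0$ is a single type, denoted by $t^\emptyset$.

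### 4.1 Falsifiable Constraints

For a type $t$, write $I(t)=\{i\in\{1,\dots,n\}:t_i=s\}$.

**Lemma 3** *If a random type $T$ has marginals $\delta^\rho$ then $P\{I(T)\ne\emptyset\}\ge\rho\chi$. If $\rho\chi\le1$ then there is such a $T$ with $P(T=t^\emptyset)=1-\rho\chi$. In particular $\delta^\rho\in\mathcal D$ if and only if $\rho\chi\le1$.*

**Proof** The expected cost of $T$ on a copy of the conflict depends only on the marginals. By (3) it equals the minimum cost, so the restriction of $T$ to the copy is almost surely a member. Hence $I(T)$ is almost surely independent. It contains each vertex with probability $\rho$, and the definition of $\chi$ gives the inequality.

Conversely, for an independent set $I$, let $t^I$ take $s$ on $I$ and $x$ on the rest of $\{0,\dots,n\}$. Extend it to each copy by whichever of $w^0,w^1,w^2$ has the right pattern. If $y_I$ are optimal weights in the definition of $\chi$, give $t^I$ probability $\rho y_I$ and give $t^\emptyset$ the remainder. On each copy, $w^1$ and $w^2$ then have probability $\rho$ each, as in (3). ∎

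A triangle with $\rho=1/2$ has $\rho\chi=3/2$, which proves statement 1 of Theorem 1(b).

### 4.2 Bounds on Interventions

Consider the member of the probabilistic model with a binary confounder given by

$$P(U=1)=2\rho,\qquad \delta^*=\begin{cases}\delta^{1/2},&U=1,\\ \delta^0,&U=0,\end{cases}\qquad \eta^*_s=U,\qquad \eta^*_b=\tfrac12\quad(b\ne s). \tag{4}$$

It has $\eta_s=2\rho$ and $\eta_x=1/2$. Since $\delta^\rho$ is affine in $\rho$, it has $\delta=\delta^\rho$.

Record the outcome in the arms with $t^\emptyset_a\ne s$. These include $0,1,\dots,n$, and they include every arm if the conflict is clean. In these arms

$$\zeta_{0s.a}=0,\qquad\zeta_{1s.a}=\delta^\rho_{s.a},\qquad\zeta_{0b.a}=\zeta_{1b.a}=\tfrac12\delta^\rho_{b.a}\quad(b\ne s). \tag{5}$$

These data are compatible with the deterministic model exactly when $\rho\chi\le1$, and its sharp bounds are then

$$\rho\chi\le\eta_s\le1,\qquad\eta_x=\tfrac12. \tag{6}$$

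To prove this, suppose that a member of the deterministic model generates the data, and let $T$ be its random type. Arm 0 gives $\eta_x=1/2$. Since $\zeta_{0s.i}=0$ for $i=1,\dots,n$, almost every unit with $I(T)\ne\emptyset$ has $\eta^*_s=1$. Lemma 3 now gives $\eta_s\ge\rho\chi$, and so $\rho\chi\le1$.

Conversely, if $\rho\chi\le1$, take the random type from the second part of Lemma 3. For $b\ne s$ let $\eta^*_b$ be a fair bit independent of $T$. Put $\eta^*_s=1$ when $T\ne t^\emptyset$, and let $\eta^*_s$ be an arbitrary random bit when $T=t^\emptyset$. This reproduces (5) and attains every value in (6).

For the complete graph with $\rho=1/n$, the bounds (6) identify $\eta_s=1$ and $\alpha=1/2$. The true values under (4) are $2/n$ and $2/n-1/2$. This proves statement 2, and the sign of the effect is wrong as soon as $n\ge5$.

The error does not depend on the zero cells in (5). Replace a small fraction of the population by units with a uniformly chosen constant type and independent fair bits as outcomes. Such units belong to both models, so the data stay compatible and become strictly positive. The true effect and the deterministic bounds change arbitrarily little, because the value of a bounded linear program is continuous in its right-hand side on the set where it is feasible.

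### 4.3 Computation of Bounds

Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm approximates $\chi$ within a constant factor (Lund and Yannakakis, 1994). The design above and the data (5) can be constructed in polynomial time. An algorithm which decides compatibility, applied with $\rho=1/2,1/3,\dots,1/n$, would find $\lceil\chi\rceil$. This proves the first part of statement 3.

Suppose next that an algorithm computes the lower bound $\rho\chi$ to within $1/2-\varepsilon$ on compatible data, where $\varepsilon\in(0,1/2)$ may be taken rational. Start with $\rho=1/n$. If the output is below $1/2$ then $\rho\chi<1-\varepsilon$. In that case replace $\rho$ by $\rho/(1-\varepsilon)$ and repeat. The new value satisfies $\rho\chi<1$, so $\rho<1/2$ and the data are still compatible. After $O(\log n)$ steps the output must be at least $1/2$, and then $\varepsilon\le\rho\chi\le1$. Thus $1/\rho$ approximates $\chi$ within the factor $1/\varepsilon$. This completes the proof of Theorem 1.

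For the probabilistic model, introduce a weight $\pi_e\ge0$ and a vector $d^e$ for each $e\in\{0,1\}^{\mathcal S}$. The pairs $(\zeta,\eta)$ which the model generates are exactly those satisfying

$$\sum_e\pi_e=1,\qquad d^e\in\pi_e\mathcal P,\qquad \zeta_{cb.a}=\sum_{e:\,e_b=c}d^e_{b.a},\qquad\eta_b=\sum_{e:\,e_b=1}\pi_e. \tag{7}$$

For necessity, put $h_e=\prod_b(\eta^*_b)^{e_b}(1-\eta^*_b)^{1-e_b}$, $\pi_e=E(h_e)$ and $d^e=E(h_e\delta^*)$. For sufficiency, let $U=e$ with probability $\pi_e$, and put $\eta^*=e$ and $\delta^*=d^e/\pi_e$. The condition $d^e\in\pi_e\mathcal P$ is linear once a nonnegative variable is introduced for each tuple in each clause. For fixed $\mathcal S$ and $\Gamma$, the number of variables and constraints in (7) is linear in the size of the design.

## 5. Monotonicity, Exclusion and Encouragement Assumptions

Orderability of pairwise restrictions can be checked without searching over orders. Add to $\Gamma$ the converse $\{(b',b):(b,b')\in R\}$ of each of its members. This affects neither orderability nor the available models, since the arms of a clause can be exchanged.

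Say that distinct treatments $p$ and $q$ are *linked at $x$* if, possibly after exchanging their names, some $R\in\Gamma$ has

$$(p,q)\in R,\qquad(p,x)\notin R. \tag{8}$$

Neither $p$ nor $q$ can then be $x$. The connected components of $\mathcal S\setminus\{x\}$ under these links are the *classes at $x$*. Three distinct treatments form an *asteroidal triple* if each two of them lie in the same class at the third.

**Theorem 4** *A family of pairwise restrictions is orderable if and only if it has no asteroidal triple.*

The proof is in Appendix C. Table 1 classifies some common assumptions.

| Assumption | Treatments | Restrictions | Orderable |
|---|---|---|---|
| Any pairwise assumption | $\{0,1\}$ | arbitrary | yes |
| Monotone dose or bounded change | integer doses | $l\le b'-b\le m$, with $l\le0\le m$ | yes |
| Encouragement of one treatment $h$ | three | $b'\in\{b,h\}$ | yes |
| Encouragement of different treatments | three | $b'\in\{b,h\}$, two or more $h$ | no |
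| Encouragement | four or more | $b'\in\{b,h\}$ | no |
| Monotonicity of two treatments | $\{0,1\}^2$ | $b\le b'$ coordinatewise | no |
| Factorial exclusion | $\{0,1\}^2$ | $b_1=b_1'$; $b_2=b_2'$ | no |
| Concave dose | $\{0,1,2\}$ | $b+b''\le2b'$ | no |

*Table 1: Determinism is unnecessary in every design exactly for the orderable assumptions.*

The first two rows are orderable in the usual order. They contain the equivalence under monotonicity of Ramsahai (2012), and extend it to any number of instruments. The third row is the substitution assumption of Kline and Walters (2016), and it is ordered by placing $h$ in the middle.

Under encouragement of $h$, every $p\notin\{h,x\}$ is linked to $h$ at each $x\ne h$, so there is only one class at such an $x$. In the fourth and fifth rows at least three treatments have this property, and they form an asteroidal triple. In the sixth and seventh rows $\{01,10,11\}$ is asteroidal, since $01$ and $10$ are both linked to $00$ at $11$, and each is linked to $11$ at the other.

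In the last row, one clause with lists $\{0,2\},\{1\},\{0,2\}$ is a clean $(2,0)$-conflict. The arguments of §4 therefore apply with complete data, and by Theorem 1(a) the restriction is not orderable.

## 6. Discussion

The agreement between deterministic and probabilistic IV models in the binary case is a consequence of the ordering of the treatments. Whenever no suitable ordering exists, determinism is an identifying assumption in its own right. Testing the constraints of the deterministic model gives no protection against it, since the data in §4.2 satisfy all of them. An analyst who can justify only the probabilistic assumptions can use (7), which gives their sharp bounds without enumerating types.

The results have three limits. First, they classify assumptions and not individual designs. The designs in §4 are specially constructed, and the two models may agree in a particular design even when $\Gamma$ is not orderable. They do so, for example, when pairwise clauses form a forest, since couplings can then be glued along its edges.

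Second, the presence of the constant tuples is needed. The relation $\{(0,1),(1,0)\}$ is not orderable, yet any clause which uses it identifies $\eta_b=\zeta_{1b.a}+\zeta_{1b.a'}$ from complete data in both models.

Third, for restrictions on three or more arms, statements 2 and 3 are proved in general only when the outcome may be unrecorded in some arms. They hold with complete data whenever there is a clean conflict. Whether every such family that is not orderable has one is left open.

## Appendix A. Notation

$$\begin{aligned}
\delta^*_{b.a}&=P(B=b\mid A=a,U), & \delta_{b.a}&=P(B=b\mid A=a),\\
\eta^*_b&=P(C=1\mid B=b,U), & \eta_b&=P(C=1\,\|\,B=b),\\
\zeta_{cb.a}&=P(C=c,B=b\mid A=a), & \alpha&=\eta_s-\eta_x.
\end{aligned}$$

The polytopes $\mathcal D$ and $\mathcal P$ are the sets of $\delta$ generated by the deterministic and probabilistic models, and $\chi$ is the fractional chromatic number of $G$.

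## Appendix B. Quantile Types for Orderable Restrictions

**Lemma 5** *Let $\Gamma$ be orderable and let $\delta\in\mathcal P$. For every $v\in(0,1]$, the assignment $t_a=\min\{b:\sum_{b'\le b}\delta_{b'.a}\ge v\}$ is a type.*

**Proof** Identify the ordered set $\mathcal S$ with $\{1,\dots,k\}$ and fix a clause $R(a_1,\dots,a_r)$. Among the distributions of $u\in R$ with the marginals given by $\delta$, choose one which maximizes $E\{(\sum_iu_i)^2\}$. Suppose that two points of its support are incomparable in the coordinatewise order. Moving equal mass from them to their minimum and maximum, which lie in $R$, preserves the marginals and strictly increases the objective. Hence the support is totally ordered.

Assign consecutive half-open subintervals of $(0,1]$ to the support points in increasing order, with lengths equal to their probabilities. Each coordinate of the resulting function is nondecreasing and has the prescribed distribution, so it is the quantile function of that distribution. The vector of quantiles therefore lies in $R$. ∎

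## Appendix C. Obstructions to an Ordering

The following theorem of Tucker (1972) is used. Let a family of subsets of a finite set be given. If there is no total order in which all of them are intervals, then there are three elements such that each two are joined by a sequence of successively intersecting members of the family, none of which contains the third.

**Proof of Theorem 4** Suppose that $\Gamma$ is orderable and that (8) holds. If $x$ were between $p$ and $q$ then $(p,x)$ would be the minimum or the maximum of $(p,q)$ and $(x,x)$, and so would lie in $R$. Hence each class at $x$ lies on one side of $x$. Applying this to the middle element of a triple shows that no triple is asteroidal.

For the converse, first note that if $K$ is a class at $x$ and $w\notin K$, then $K$ lies within one class at $w$. This is trivial for $w=x$. Otherwise let $p,q\in K$ satisfy (8). If $(p,w)\in R$ then $w$ is linked to $p$ at $x$, contrary to $w\notin K$. Thus $(p,w)\notin R$, and $p$ and $q$ are linked at $w$.

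Apply Tucker's theorem to the family of all classes at all treatments. By the preceding paragraph, a sequence of successively intersecting classes which avoid $w$ lies within one class at $w$. Three elements as in Tucker's theorem would therefore form an asteroidal triple. If there is none, there is an order in which every class is an interval. In this order, treatments linked at $x$ lie on the same side of $x$.

Let $(p,q),(p',q')\in R$ with $p<p'$ and $q>q'$, and suppose that $(p,q')\notin R$. Then $p$ and $q$ are equal or linked at $q'$, so $p>q'$. Using the converse of $R$, the treatments $q'$ and $p'$ are equal or linked at $p$, so $q'>p$. This contradiction shows that $(p,q')\in R$. Reversing the order gives $(p',q)\in R$. ∎

## Appendix D. Construction of Conflicts

### D.1 Pairwise Restrictions

Assume, as in §5, that $\Gamma$ is closed under converses. Let $R\in\Gamma$, let $q\ne x$, and let $L$ be a list containing $x$. Put $N=\{w\in L:(w,x)\notin R\}$ and suppose that $(w,q)\in R$ for all $w\in N$. Take the single clause $R(a,a')$ with lists $L$ and $\{x,q\}$. The cost $1(t_{a'}=q)-1(t_a\in N)$ is nonnegative on its members. Minimizing it leaves a gadget whose members are exactly

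$$(w,q)\ \text{ for }w\in N,\qquad(w,x)\ \text{ for }w\in L\setminus N. \tag{9}$$

If (8) holds then $L=\{x,p\}$ gives the two members $(x,x)$ and $(p,q)$. Joining these gadgets along a path of links at $x$ gives a *chain at $x$* between any two treatments $p$ and $q$ of the same class. A chain has exactly two members. One is constantly $x$. The other has pattern $(p,q)$ at the two end arms and takes only treatments on the path, so it never takes $x$. If $p=q$, the chain is a single arm with list $\{x,p\}$.

Let $K$ be a class at $x$. A *ladder* for $K$ is a gadget with two terminals whose patterns are exactly

$$(x,x),\qquad(p,x),\qquad(p,q),$$

for some $p,q\in K$, possibly equal, and in which some member with pattern $(p,x)$ takes only the treatments $p$ and $x$.

**Lemma 6** *Suppose that a class $K$ at $x$ has no ladder.*

*(i) For any linked $p,q\in K$, taken in either order, some $R\in\Gamma$ contains $(p,q)$ but contains neither $(p,x)$ nor $(q,x)$.*

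*(ii) Each $R\in\Gamma$ contains either all or none of the pairs $(w,x)$ and $(x,w)$, $w\in K$.*

**Proof** Let $p,q\in K$, possibly equal, satisfy $(p,q)\in R$ and $(p,x)\notin R$. If $(x,q)\in R$, one clause with lists $\{x,p\}$ and $\{x,q\}$ has exactly the members $(x,x),(x,q),(p,q)$. With its terminals exchanged, this is a ladder. Hence $(x,q)\notin R$.

Taking $p=q=w$, and using both $R$ and its converse, shows that

$$(w,x)\in R\iff(x,w)\in R\qquad(w\in K,\ R\in\Gamma). \tag{10}$$

Consequently a relation satisfying (8) with $p,q\in K$ contains none of $(p,x)$, $(x,p)$, $(q,x)$ and $(x,q)$. This relation and its converse give (i) for the two orders.

Suppose that (ii) fails for $Q\in\Gamma$. By (10) and the connectedness of $K$, there are linked $p,q\in K$ with $(p,x)\in Q$ and $(q,x)\notin Q$. By (i), some $R$ contains $(q,p)$ but neither $(p,x)$ nor $(q,x)$. Apply (9) twice with $L=\{x,p,q\}$.

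- With $R$ and second list $\{x,p\}$, the members are $(x,x),(p,p),(q,p)$.
- With $Q$ and second list $\{x,q\}$, the members are $(x,x),(p,x),(q,q)$.

Join these gadgets at their first arms. Their second arms have patterns $(x,x),(p,x),(p,q)$, and the member with pattern $(p,x)$ takes only $p$ and $x$. This is a ladder, which is a contradiction. ∎

**Proof of Theorem 2 for pairwise restrictions** By Theorem 4 there is an asteroidal triple $x,y,z$. Let $K_x$ be the class at $x$ containing $y$ and $z$, and let $K_y$ be the class at $y$ containing $x$ and $z$.

At least one of these classes has a ladder. Suppose not. A path of links at $y$ from $x$ to $z$ starts outside $K_x$ and ends inside it, so it has consecutive elements $w\notin K_x$ and $w'\in K_x$. By Lemma 6(i) for $K_y$, some $R$ has $(w,w')\in R$ and $(w,y)\notin R$. Since $w,x\in K_y$, Lemma 6(ii) for $K_y$ gives $(x,y)\notin R$. Since $y,w'\in K_x$, Lemma 6(ii) for $K_x$ then gives $(x,w')\notin R$. The converse of $R$ therefore links $w'$ and $w$ at $x$, contrary to $w\notin K_x$.

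Relabel the triple so that $K_x$ has a ladder, with patterns $(x,x),(p,x),(p,q)$ at terminals $a_1,a_2$. Take a shortest path of links at $x$ from $p$ to the set $\{y,z\}$. After exchanging $y$ and $z$ if necessary, it ends at $z$ and does not contain $y$. In particular $p\ne y$. Join four chains to the ladder, each sharing only its first arm with what has already been built:

1. the chain at $x$ from $p$ to $z$ along this path, starting in $a_1$ and ending in $a_3$;
2. a chain at $z$ from $x$ to $y$, starting in $a_3$ and ending in $a_4$;
3. a chain at $y$ from $z$ to $x$, starting in $a_4$ and ending in $a_5$;
4. a chain at $x$ from $q$ to $y$, starting in $a_2$ and ending in $a_6$.

The second and third exist because the triple is asteroidal. Each member of the ladder extends uniquely, and the resulting patterns are as follows.

| $a_1$ | $a_2$ | $a_3$ | $a_4$ | $a_5$ | $a_6$ |
|---|---|---|---|---|---|
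| $x$ | $x$ | $x$ | $y$ | $y$ | $x$ |
| $p$ | $x$ | $z$ | $z$ | $x$ | $x$ |
| $p$ | $q$ | $z$ | $z$ | $x$ | $y$ |

With terminals $a_5$ and $a_6$, this is a $(y,x)$-conflict. For the middle row, choose the member of the ladder which takes only $p$ and $x$. The first chain follows a path which avoids $y$, and the second is constantly $z$. The third follows a path of links at $y$, which cannot contain $y$, and the fourth is constantly $x$. No arm takes $y$, so the conflict is clean. ∎

### D.2 Restrictions on Three or More Arms

**Proof of Theorem 2 in general** Say that $R$ is *determined by pairs* if a tuple lies in $R$ whenever its values at each pair of coordinates occur together in some member of $R$.

Suppose first that every $R\in\Gamma$ is determined by pairs. The projections of these restrictions onto pairs of coordinates form a family $\Gamma_2$ of pairwise restrictions. An order under which they were all closed under minima and maxima would do the same for $\Gamma$. Thus $\Gamma_2$ is not orderable, and it has a conflict by Appendix D.1. Replace each clause of that conflict by the restriction from which it was projected, putting new arms of zero cost in the other coordinates. The patterns are unchanged, so this is a conflict for $\Gamma$.

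Otherwise there are $R\in\Gamma$ and $u\notin R$ such that $u$ agrees with some member of $R$ on each pair of coordinates. Let $J$ be a minimal set of coordinates on which no member of $R$ agrees with $u$. Then $|J|\ge3$, and the coordinates may be numbered so that $1,2,3\in J$. For $i=1,2,3$, some member of $R$ agrees with $u$ on $J\setminus\{i\}$ and has a value $u_i'\ne u_i$ at $i$.

Take one clause for $R$, with lists $\{u_i,u_i'\}$ for $i\le3$ and $\{u_i\}$ for the other $i\in J$. Minimize the number of primed values. The minimum is one, so the patterns on the first three arms are exactly

$$(u_1',u_2,u_3),\qquad(u_1,u_2',u_3),\qquad(u_1,u_2,u_3').$$

Take three copies of this gadget. In the second copy, confine the third arm to $u_3$ and identify the second arm with that of the first copy. In the third copy, confine the second arm to $u_2$ and identify the third arm with that of the first copy. As the first copy runs through its three patterns, the first arms of the other two copies take the values

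$$(u_1',u_1'),\qquad(u_1,u_1'),\qquad(u_1',u_1).$$

This is a $(u_1,u_1')$-conflict. ∎
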